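\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A\arabic{lemmaA}}

\newcommand{\Bx}{\bm{x}}
\newcommand{\By}{\bm{y}}
\newcommand{\Bz}{\bm{z}}
\newcommand{\Bu}{\bm{u}}
\newcommand{\Bm}{\bm{m}}
\newcommand{\BX}{\bm{X}}
\newcommand{\Bxi}{\bm{\xi}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\NRM}[1]{\left\| #1 \right\|}

\title{Two Inequalities Are Enough:\\
The Storage Capacity of Modern Hopfield Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ramsauer et al.\
that a modern Hopfield network with continuous states stores exponentially
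many random patterns. The proof rests on two elementary inequalities:
(1) a weighted mean moves little when its weights change little, and
(2) a cap of chordal radius $t\le 1$ covers at most a fraction $t^{d-1}/2$
of the unit sphere in $\dR^d$. The first shows both that the update maps a
ball around each pattern into itself and that it contracts this ball.
The second separates the patterns. No Jacobian of the update, matrix norm,
Gamma function, or theorem on minimal angles is needed. We obtain the
original capacity, with the original constants and balls, at a smaller
failure probability. We also show that an assumption which appears in the
original proof, but not in the printed statement, cannot be dropped.
\end{abstract}

\section{Introduction}

An associative memory is judged first by the number of patterns it can hold.
In dimension $d$, the binary network of \citet{Hopfield:82} holds on the
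order of $d/\ln d$ random patterns without error \citep{McEliece:87}.
Polynomial interactions raise this number to a power of $d$
\citep{Krotov:16}, and exponential interactions make it exponential
\citep{Demircigil:17}. \citet{Ramsauer:21} carried the exponential model over
to continuous states, where the update becomes softmax attention. Their main
result, Theorem~3 (Theorem~A5 in their appendix), is an explicit exponential
lower bound on the capacity for random patterns on a sphere.

{\bf Contributions:}
(i) a proof of this theorem from two lemmas of a few lines each and Banach's
fixed point theorem,
(ii) a closed-form bound on the failure probability, of which the theorem is
a special case,
(iii) the observation that the theorem fails at small inverse temperature
unless an assumption from its original proof is included in the statement.

The original proof runs through ten lemmas. It first shows that a ball
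around a well separated pattern is invariant. A second argument gives
contraction, using norm bounds for the Jacobians of the softmax and of the
update together with a vector-valued mean value theorem. Separation is then
derived from a tail bound for the minimal angle between random points
\citep{Brauchart:18}, Stirling's formula, and the product formula for the
cosine. The calculation with the minimal angle has been adapted to sparse and
kernelized networks \citep{Hu:23,Wu:24,Hu:24}. In the last of these works,
storage asks only for an invariant ball that contains a fixed point, so that
uniqueness and convergence are not part of the claim. \citet{Villatoro:26}
proves invariance and contraction near separated patterns for a family of
damped updates. \citet{Lucibello:24} compute sharper, asymptotic thresholds
by methods of statistical mechanics.

Two works are closest to our first lemma. \citet{Santos:24} consider the
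queries for which one pattern beats all others by a margin. On this set a
sparse update is constant, which makes storage immediate, but the softmax
update is not. \citet{Nguyen:26} studies Gaussian mean shift, which is the
Hopfield update when the component means have equal norms and equal weights.
He bounds the weights relative to the dominant one and deduces contraction
from a bound on the Jacobian.

We use both the margin sets and the relative weights. What shortens the proof
is that we compare two weighted means directly, so that invariance and
contraction become two instances of one inequality. The overall plan, namely
to separate the patterns and apply Banach's theorem, is that of
\citet{Ramsauer:21}, as is the radius of the balls. The identity for weighted
means and the union bound over spherical caps are standard tools
(see \citealp{Ball:97}, for cap estimates), and we claim no novelty for them.

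\section{Storage Capacity of Hopfield Nets with Continuous States}

\paragraph{Update rule and stored patterns.}
Throughout, $d\ge2$ and $N\ge2$ are integers and $\beta>0$. The patterns
$\BX=(\Bx_1,\ldots,\Bx_N)$ lie on the sphere of radius $M>0$ in $\dR^d$.
They are called {\em random} if they are independent and uniform on this
sphere. A query $\Bxi\in\dR^d$ is updated to
\begin{align}
\label{eq:update}
 f(\Bxi) \ = \ \BX\,\mathrm{softmax}(\beta\BX^T\Bxi)
 \ = \ \frac{\sum_{j} \exp(\beta\,\Bxi^T\Bx_j)\,\Bx_j}
            {\sum_{j} \exp(\beta\,\Bxi^T\Bx_j)} \ .
\end{align}
We take the notion of storage from \citet{Ramsauer:21}, with the balls that
are used in their proof.

\begin{definition}[Stored Patterns]
Let $\rS_i$ be the closed ball of radius $1/(\beta NM)$ centered at $\Bx_i$.
The patterns are {\em stored} if these balls are pairwise disjoint and each
$\rS_i$ contains exactly one fixed point $\Bx_i^*$ of $f$, which is the limit
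of the iteration from every starting point in $\rS_i$.
\end{definition}

For a real number $L$, the {\em cell} of $\Bx_i$ with margin $L$ is
\begin{align}
 \rC_i(L) \ := \ \left\{ \Bxi\in\dR^d \ \middle| \
 \beta\,\Bxi^T(\Bx_i-\Bx_j)\ge L \ \text{ for all } j\ne i \right\} \ .
\end{align}
For $L>0$ the cells are pairwise disjoint, because on $\rC_i(L)$ the dot
product $\Bxi^T\Bx_j$ is maximal only at $j=i$.

\paragraph{Exponential storage capacity.}
Our first theorem bounds the probability of failure for a given number of
patterns.

\begin{theorem}[Failure Probability]
\label{th:closed}
Let $\beta M^2\ge1$ and $L:=\ln(2\beta M^2N^2)$. Then $N$ random patterns are
stored, except on an event of probability at most
\begin{align}
\label{eq:failure}
 \frac{N^2}{4}\left(\frac{4L}{\beta M^2}\right)^{\frac{d-1}{2}} \ .
\end{align}
Outside this event, one update maps the whole cell $\rC_i(L)$ into $\rS_i$,
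for every $i$.
\end{theorem}
The proof is in Subsection~\ref{sec:proofs}.

Substituting the parameters of \citet{Ramsauer:21} gives their theorem.
Here $W_0(x)$ denotes, for $x>0$, the positive solution $w$ of $we^w=x$.

\begin{theorem}[Storage Capacity; Theorem~3 of Ramsauer et al.]
\label{th:main}
Let $0<p\le1$, $K>0$, and $M:=K\sqrt{d-1}$, with $\beta M^2\ge1$. Put
\begin{align*}
 a := \frac{2}{d-1}\bigl(1+\ln(2\beta K^2p\,(d-1))\bigr) \ , \qquad
 b := \frac{2K^2\beta}{5} \ , \qquad
 c := \frac{b}{W_0(\exp(a+\ln b))} \ ,
\end{align*}
and suppose that $c\ge(2/\sqrt p)^{\frac{4}{d-1}}$. Let
\begin{align}
 N_0 \ := \ \sqrt p\ c^{\frac{d-1}{4}} \ .
\end{align}
Then, for each $N$ with $2\le N\le\lceil N_0\rceil$, $N$ random patterns are
stored with probability at least $1-p\,(4/5)^{\frac{d-1}{2}}$.
In particular, at least $N_0$ random patterns can be stored with probability
at least $1-p$.
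\end{theorem}
The proof is also in Subsection~\ref{sec:proofs}. For fixed $\beta$, $K$,
and $p$, the base $c$ tends to $\exp(W_0(b))>1$ as $d\to\infty$, so $N_0$
grows exponentially. The two numerical examples of \citet{Ramsauer:21}, with
$c\ge3.1546$ and $c\ge1.3718$, have $\beta M^2=171$ and $\beta M^2=74$ and
are therefore covered.

\paragraph{The condition $\beta M^2\ge1$.}
This condition is absent from the printed statement of the original theorem.
The original proof, however, works under the assumption
\begin{align}
\label{eq:standing}
 2\,(N-1)\,N\,\beta M^2 \ > \ 1
\end{align}
\citep[Section~A.1.6.1]{Ramsauer:21}. The following proposition shows that
our condition is the same assumption, and that it excludes only cases in
which storage is impossible.

\begin{proposition}[Small $\beta$]
\label{th:small}
With the notation of Theorem~\ref{th:main}, but for arbitrary $\beta>0$:
\begin{enumerate}
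\item[(a)] If $c\ge(2/\sqrt p)^{\frac{4}{d-1}}$ and
$2\le N\le\lceil N_0\rceil$, then Eq.~\eqref{eq:standing} is equivalent to
$\beta M^2\ge1$.
\item[(b)] If $\beta M^2<1$, then $f$ has only one fixed point in $\dR^d$.
Hence no two patterns are stored, whichever balls are used.
\item[(c)] If $\beta M^2\le1/(8e)$, then
$c\ge(2/\sqrt p)^{\frac{4}{d-1}}$ holds. By (b), the theorem is therefore
false for $p<1$ if no condition on $\beta M^2$ is imposed.
\end{enumerate}
\end{proposition}
The proof is in Section~\ref{sec:small}. The two theorems do not depend on it.

\paragraph{Retrieval with one update.}
The retrieval estimates need no further work. Let
$\Delta_i:=\min_{j\ne i}\Bx_i^T(\Bx_i-\Bx_j)$, let $\Bx_i^*$ be a fixed point,
and let $\rho:=\max\{\NRM{\Bxi-\Bx_i},\NRM{\Bx_i^*-\Bx_i}\}$. By the
Cauchy--Schwarz inequality, $\Bxi$ and $\Bx_i^*$ lie in the cell of $\Bx_i$
with margin $\beta(\Delta_i-2\rho M)$. Lemma~\ref{th:cell} thus reads
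\begin{align}
 \NRM{f(\Bxi)-\Bx_i} \ &\le \ 2M(N-1)\,e^{-\beta(\Delta_i-2\rho M)} \ , \\
 \NRM{f(\Bxi)-\Bx_i^*} \ &\le \ 4\beta M^2(N-1)\,e^{-\beta(\Delta_i-2\rho M)}
 \,\NRM{\Bxi-\Bx_i^*} \ .
\end{align}
The first line is the error bound of Theorem~5 in \citet{Ramsauer:21}. The
second is the distance bound given by their Theorem~4, with the factor $2N$
replaced by $4$.

\medskip
{\bf Conclusion.}
On a cell, the Hopfield update is a weighted mean with one weight equal to
one and all other weights small. It is therefore close to the pattern and
nearly constant. Random patterns lie well inside their cells because small
caps have small area. These two facts give the exponential storage capacity
with its original constants.

\appendix
\section{Appendix}

Section~\ref{sec:capacity} contains the complete proof of both theorems.
Section~\ref{sec:small} treats small $\beta$.

\subsection{Proof of the Storage Capacity}
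\label{sec:capacity}

We use one outside result, Banach's fixed point theorem: a map of a nonempty
closed subset of $\dR^d$ into itself with Lipschitz constant less than one
has exactly one fixed point there, and all its orbits converge to this point.

\subsubsection{The Update on a Cell}

The first lemma holds for any position of the patterns on the sphere.

\begin{lemmaA}
\label{th:cell}
For every real $L$ and all $\Bxi,\Bxi'\in\rC_i(L)$,
\begin{align}
\label{eq:near}
 \NRM{f(\Bxi)-\Bx_i} \ &\le \ 2M(N-1)\,e^{-L} \ , \\
\label{eq:lip}
 \NRM{f(\Bxi)-f(\Bxi')} \ &\le \ 4\beta M^2(N-1)\,e^{-L}\,\NRM{\Bxi-\Bxi'} \ .
\end{align}
\end{lemmaA}

\begin{proof}
Let $\Bm=\sum_jw_j\Bx_j/\sum_jw_j$ and $\Bm'=\sum_jw_j'\Bx_j/\sum_jw_j'$ be
two means with nonnegative weights and $w_i=w_i'=1$. Since
$\sum_jw_j'(\Bx_j-\Bm')=\bm 0$, we have
\begin{align*}
 \Bigl(\sum_jw_j\Bigr)(\Bm-\Bm') \ = \ \sum_jw_j(\Bx_j-\Bm')
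 \ = \ \sum_{j\ne i}(w_j-w_j')(\Bx_j-\Bm') \ .
\end{align*}
As $\sum_jw_j\ge1$ and $\NRM{\Bx_j-\Bm'}\le2M$, it follows that
\begin{align}
\label{eq:mean}
 \NRM{\Bm-\Bm'} \ \le \ 2M\sum_{j\ne i}|w_j-w_j'| \ .
\end{align}
Take $w_j=\exp(\beta\,\Bxi^T(\Bx_j-\Bx_i))$. Then $\Bm=f(\Bxi)$ by
Eq.~\eqref{eq:update}, and $w_j\le e^{-L}$ for $j\ne i$.

If $w_j'=0$ for $j\ne i$, then $\Bm'=\Bx_i$, and Eq.~\eqref{eq:mean} gives
Eq.~\eqref{eq:near}.

If instead $w_j'=\exp(\beta\,\Bxi'^{\,T}(\Bx_j-\Bx_i))$, then $\Bm'=f(\Bxi')$.
The exponential function has Lipschitz constant $e^{-L}$ on $(-\infty,-L]$.
Hence $|w_j-w_j'|\le e^{-L}\,2\beta M\NRM{\Bxi-\Bxi'}$ for $j\ne i$, and
Eq.~\eqref{eq:mean} gives Eq.~\eqref{eq:lip}.
\end{proof}

\subsubsection{The Distance Between Two Random Patterns}

The second lemma bounds the area of a cap by scaling, so that the area of the
sphere never has to be computed.

\begin{lemmaA}
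\label{th:cap}
Two random patterns $\Bx,\By$ satisfy
$\Pr(\NRM{\Bx-\By}<tM)\le\frac12\,t^{d-1}$ for $0<t\le1$.
\end{lemmaA}

\begin{proof}
By scaling and rotation invariance, we may take $M=1$ and
$\Bx=(0,\ldots,0,1)$. The open upper hemisphere consists of the points
$(\Bz,\sqrt{1-\NRM{\Bz}^2})$ with $\Bz\in\dR^{d-1}$ and $\NRM{\Bz}<1$. Its
area element is $\mathrm d\Bz/\sqrt{1-\NRM{\Bz}^2}$. A point of the sphere at
distance less than $t$ from $\Bx$ lies in this hemisphere and has
$\NRM{\Bz}<t$. With $\Bz=t\Bu$, the area of all such points is at most
\begin{align*}
 \int_{\NRM{\Bz}<t}\frac{\mathrm d\Bz}{\sqrt{1-\NRM{\Bz}^2}}
 \ = \ t^{d-1}\int_{\NRM{\Bu}<1}\frac{\mathrm d\Bu}{\sqrt{1-t^2\NRM{\Bu}^2}}
 \ \le \ t^{d-1}\int_{\NRM{\Bu}<1}\frac{\mathrm d\Bu}{\sqrt{1-\NRM{\Bu}^2}} \ .
\end{align*}
The last integral is half the area of the sphere.
\end{proof}

\subsubsection{Storing Random Patterns}
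\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:closed}]
Note that $L\ge\ln8>1$, and put $t:=\sqrt{4L/(\beta M^2)}$. We may assume
$t\le1$, since otherwise the bound in Eq.~\eqref{eq:failure} exceeds one.
There are fewer than $N^2/2$ pairs of patterns. By Lemma~\ref{th:cap}, outside
an event of probability at most $N^2t^{d-1}/4$, which is the bound in
Eq.~\eqref{eq:failure}, all $i\ne j$ satisfy $\NRM{\Bx_i-\Bx_j}\ge tM$ and
therefore
\begin{align*}
 \beta\,\Bx_i^T(\Bx_i-\Bx_j) \ = \ \frac{\beta}{2}\NRM{\Bx_i-\Bx_j}^2
 \ \ge \ 2L \ .
\end{align*}
Replacing the first factor $\Bx_i$ by a point of $\rS_i$ changes the left
side by at most $2\beta M/(\beta NM)=2/N<L$. Thus $\rS_i\subset\rC_i(L)$, and
in particular the balls are disjoint.

Since $e^{-L}=1/(2\beta M^2N^2)$, Eq.~\eqref{eq:near} shows that $f$ maps
$\rC_i(L)$ into $\rS_i$, and Eq.~\eqref{eq:lip} shows that it has Lipschitz
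constant at most $2(N-1)/N^2\le1/2$ there. Banach's theorem on $\rS_i$
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The definition of $c$ says $(b/c)\,e^{b/c}=b\,e^a$, that is, $b/c=a+\ln c$.
Multiplied by $(d-1)/2$, this becomes
\begin{align}
\label{eq:identity}
 \frac{\beta M^2}{5c} \ = \ \ln\left(2e\,\beta M^2N_0^2\right) \ .
\end{align}
The hypothesis on $c$ says $N_0\ge2$. Hence $N\le N_0+1\le\frac32N_0$, and
$N^2\le eN_0^2$. Now Eq.~\eqref{eq:identity} gives
$L=\ln(2\beta M^2N^2)\le\beta M^2/(5c)$. By Theorem~\ref{th:closed}, the
failure probability is at most
\[
 N_0^2\left(\frac{4}{5c}\right)^{\frac{d-1}{2}}
 \ = \ p\left(\frac45\right)^{\frac{d-1}{2}} \ . \qedhere
\]
\end{proof}

\subsection{Small Inverse Temperature}
\label{sec:small}

\begin{proof}[Proof of Proposition~\ref{th:small}]
Eq.~\eqref{eq:identity} uses only the definitions of $c$ and $N_0$, so it
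holds for every $\beta>0$.

(a) As $N\ge2$, the condition $\beta M^2\ge1$ implies
Eq.~\eqref{eq:standing}. For the converse, $N_0\ge2$ and $p\le1$ give $c>1$
and $(N-1)N\le N_0(N_0+1)\le\frac32N_0^2$. Then Eq.~\eqref{eq:standing} yields
$2\beta M^2N_0^2>2/3$, and Eq.~\eqref{eq:identity} yields
$\beta M^2>5\ln(2e/3)>1$.

(b) We use the covariance form of the Jacobian, as \citet{Ramsauer:21} do for
their global fixed point. With $q_j=[\mathrm{softmax}(\beta\BX^T\Bxi)]_j$,
differentiating Eq.~\eqref{eq:update} gives the matrix
$\beta\bigl(\sum_jq_j\Bx_j\Bx_j^T-f(\Bxi)f(\Bxi)^T\bigr)$. It is $\beta$ times
a covariance matrix, hence positive semidefinite, and its trace is at most
$\beta M^2$. Its spectral norm is therefore at most $\beta M^2<1$, and $f$ is
a contraction of all of $\dR^d$.

(c) The left side of Eq.~\eqref{eq:identity} is positive. Hence
$N_0^2>1/(2e\beta M^2)\ge4$, and $N_0\ge2$ is the stated inequality for $c$.
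\end{proof}

\end{document}
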